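# Stale Gradients Stabilize Three-Operator Splitting for Non-Convex Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient reuse makes three-operator splitting cheaper per iteration, and existing analyses pay for it with a smaller stepsize. We show that on non-convex problems, reuse can enlarge the admissible stepsize. We study an $L$-smooth loss plus a separable convex term over an affine set, with each gradient used for $\tau$ iterations. For $n\times n$ optimal transport with $n$ large, we determine the worst-case threshold for a constant stepsize $\rho$ up to universal factors:
$$\rho L\asymp\min\{\tau^{-1},\; n^{-3}+\tau n^{-9/2}\}.$$
The threshold peaks at $\tau\asymp n^{9/4}$. There the unmodified method, started from a feasible plan, finds an $\epsilon$-stationary point with $O(\epsilon^{-2})$ gradients and no dimension factor. For concave losses, every stepsize works once sequentially refreshed gradients are reused long enough. For quadratic transport losses, including Gromov–Wasserstein, the iterates converge linearly under either set of conditions, at an instance-dependent rate.

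## 1 INTRODUCTION

Non-linear optimal transport (OT) is the problem
$$\min_{\gamma\in\mathcal T(p,q)}\ell(\gamma),\qquad \mathcal T(p,q)=\{\gamma\in\mathbb R_+^{m\times n}:\gamma1_n=p,\ \gamma^\top1_m=q\},\tag{1}$$
where $p,q$ are probability vectors and $\ell$ is smooth. Its best-known instance, Gromov–Wasserstein (GW) (Mémoli, 2011), has a non-convex quadratic loss whose gradient costs far more than a pass over $\gamma$.

Lindbäck et al. (2026) address this imbalance with asynchronous three-operator splitting (ATOS), which keeps each gradient for several iterations of the Davis–Yin method. They obtain good GW results with constant stepsizes. Their theory leaves two questions open.

**Does the method converge as it is run?** The non-convex guarantee uses a stepsize of order $K^{-2/3}$ for $K$ iterations. It bounds an averaged variational inequality after $O(\epsilon^{-3})$ iterations, and it does not give convergence of the iterates.

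**Does staleness help?** Their admissible stepsizes shrink with the delay, quadratically in the convex case. The bounds therefore treat reuse as an error to be tolerated.

We answer both questions through one geometric constant $\chi$, which is at most $(m+n)^{3/2}$ for (1), whatever the marginals.

First, ATOS approaches stationarity on every $L$-smooth loss when $\rho L\lesssim\min\{1/\tau,(\tau+\chi)/\chi^3\}$, also when gradients are computed in parallel (Theorem 1). Reuse thus leaves the order of the stepsize unchanged up to $\tau\asymp\chi$, and increases it from there up to $\tau\asymp\chi^{3/2}$.

Second, for concave losses and sequential refreshes, any $\rho>0$ works when $\tau\gtrsim\chi^2(\rho L+\log2\chi)$ (Theorem 2). In both settings, quadratic transport losses give linear convergence (Theorem 3).

Third, on large square transportation polytopes, the first condition is sharp for every $\tau$, and the second is sharp at $\rho=1/L$ (Theorem 4). In particular, there are instances and stepsizes for which fresh gradients fail and stale gradients succeed.

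**Notation.** Norms are Euclidean or Frobenius. We write $\iota_A$ and $\mathrm P_A$ for the indicator of a closed convex set and the projection onto it, and $\operatorname{prox}_f(y)=\arg\min_x f(x)+\frac12\|x-y\|^2$. The letter $C$ denotes universal constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide only such constants.

## 2 RELATED WORKS

**Non-convex operator splitting.** Three-operator splitting is due to Davis and Yin (2017), and its version with a subspace constraint to Briceño-Arias (2015). The non-convex analysis of Bian and Zhang (2021) needs two smooth terms, which excludes (1). Yurtsever et al. (2021) allow two indicators, use a horizon-dependent stepsize, and ask why linear convergence is observed in practice.

Zhang and Luo (2022) obtain $O(\epsilon^{-2})$ complexity over polyhedra for a smoothed augmented Lagrangian method. Lin et al. (2026) prove this order for ADMM with a sufficiently large fixed penalty under a subtransversality condition. These are the closest constant-parameter results. They concern different algorithms, without gradient reuse. Our potential function is modeled on that of Zhang and Luo, and Lemma 2 is an explicit separable counterpart of their dual error bound.

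**Gromov–Wasserstein methods.** Li et al. (2023) give a single-loop method for a relaxation of GW. Liang and Yang (2026) prove convergence of inexact projected gradient, using an accuracy test for the inner solver. ATOS has no such test. Concavity of matching losses for costs of negative type is used by Maron and Lipman (2018) and Houry et al. (2026).

**Asynchronous optimization.** Delayed gradient descent typically needs stepsizes of order $1/(L\tau)$ (Arjevani et al., 2020). Gradient sliding (Lan, 2016) saves gradients on convex problems through purpose-built inner loops. In control theory, it is known that delay can stabilize a linear oscillator (Abdallah et al., 1993). Our results establish a related effect globally for a nonsmooth splitting method.

## 3 THREE-OPERATOR SPLITTING

We minimize $\varphi=f+g+h$ on $\mathbb R^d$ under the following standing assumptions.

- $f(x)=\sum_if_i(x_i)$ is closed, convex and proper.
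- $g=\iota_B$, where $B$ is an affine set that meets $\operatorname{dom}f$.
- $\nabla h$ is $L$-Lipschitz on $\mathbb R^d$, and $\varphi^\star=\inf\varphi>-\infty$.

Let $V$ be the subspace parallel to $B$, and put $P=\mathrm P_V$ and $Q=\mathrm{Id}-P$. For (1) we use the splitting of Lindbäck et al. (2026): $f=\iota_{[0,1]^{m\times n}}$, $B$ is given by the marginal equations, and $h=\ell$.

### 3.1 Three-operator splitting with reused gradients

Divide the iterations into epochs of lengths $\tau_t\ge1$, with $k_0=0$ and $k_{t+1}=k_t+\tau_t$. Write $X_t=x_{k_t}$, $Y_t=y_{k_t}$ and $X_{-1}=X_0$. For $k_t\le k<k_{t+1}$, ATOS computes
$$\begin{aligned}x_k&=\operatorname{prox}_{\rho f}(y_k),\\ z_k&=\mathrm P_B\big(2x_k-y_k-\rho\nabla h(X_{t-\delta})\big),\\ y_{k+1}&=y_k+z_k-x_k.\end{aligned}\tag{2}$$
The *sequential* mode has $\delta=0$. The *parallel* mode has $\delta=1$, so the next gradient can be computed while the current epoch runs. Each epoch costs one gradient. The sequential mode with $\tau_t\equiv1$ is the ordinary Davis–Yin method.

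We measure progress by
$$\mathcal S(x)=L\big\|x-\operatorname{prox}_{(f+g)/L}\big(x-\nabla h(x)/L\big)\big\|.$$
This function is continuous and vanishes exactly at stationary points. For (1) it uses the exact projection onto $\mathcal T(p,q)$, so it also bounds $L\operatorname{dist}(x,\mathcal T(p,q))$. The algorithm never computes that projection.

### 3.2 The geometric constant

Call an index set *independent* if it contains the support of no nonzero vector of $V$. Fix any $\chi\ge1$ such that
$$\|w\|\le\chi\|Qw\|\quad\text{for all $w$ with independent support}.\tag{3}$$
Such a number always exists and depends only on $V$. It is a form of the condition number studied by Stewart (1989).

**Lemma 1.** *For problem (1), one can take $\chi=(m+n)^{3/2}$.*

## 4 CONVERGENCE GUARANTEES

All proofs are in the appendices. When $x_0\in B$, we set
$$\Delta_0=\varphi(x_0)-\varphi^\star+\frac1L\big\|P\big(\nabla h(x_0)+(y_0-x_0)/\rho\big)\big\|^2 .$$
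For (1) with $y_0=\gamma_0\in\mathcal T(p,q)$, this equals $\ell(\gamma_0)-\ell^\star+\|P\nabla\ell(\gamma_0)\|^2/L$.

**The non-convex case.** Our first result needs only the standing assumptions.

**Theorem 1.** *There is a universal $\eta>0$ with the following property. Run (2) in either mode, with $\tau_t\equiv\tau$ and*
$$\rho L\le\eta\min\Big\{\frac1\tau,\ \frac{\tau+\chi}{\chi^3}\Big\}.\tag{4}$$
*Then $\sum_t\mathcal S(X_t)^2<\infty$ for every $y_0$, so every cluster point of $(X_t)$ is stationary. If $x_0\in B$, then*
$$\sum_{t\ge0}\mathcal S(X_t)^2\le\frac{C\Delta_0}{\rho\tau}.$$

The table gives the resulting orders for $n\times n$ transport at the largest stepsize in (4). The last two columns bound the work needed to reach $\mathcal S\le\epsilon$, in units of $L\Delta_0/\epsilon^2$.

| Reuse $\tau$ | $\rho L$ | Iterations | Gradients |
|---|---|---|---|
| $1$ | $n^{-3}$ | $n^3$ | $n^3$ |
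| $n^{3/2}$ | $n^{-3}$ | $n^3$ | $n^{3/2}$ |
| $n^{9/4}$ | $n^{-9/4}$ | $n^{9/4}$ | $1$ |

In the last row, the gradient count has the form known for projected gradient with exact projections.

**The concave case.** For concave losses, long epochs remove the stepsize restriction.

**Theorem 2.** *There is a universal $C_\star$ with the following property. Let $h$ be concave on $\mathbb R^d$ and let $\rho>0$ be arbitrary. Run (2) in the sequential mode with*
$$\tau:=\inf_t\tau_t\ge C_\star\chi^2\big(\rho L+\log(2\chi)\big).\tag{5}$$
*Then $\sum_t\mathcal S(X_t)^2<\infty$ for every $y_0$. If $x_0\in B$, then*
$$\sum_{t\ge1}\mathcal S(X_t)^2\le C\Big(L+\frac1{\rho\tau}\Big)\Delta_0 .$$

No upper bound on the epoch lengths is needed.

**Quadratic losses.** GW and fused GW losses are quadratic in $\gamma$ for every distortion exponent, so the next result covers them.

**Theorem 3.** *Let $f$ be the indicator of a box and let $h$ be quadratic. Assume the conditions of Theorem 1, or those of Theorem 2 with $\tau_t$ growing at most polynomially. Then, for every $y_0$, the sequence $(x_k)$ converges to a stationary point $x^\star$. Moreover, $\|X_t-x^\star\|\le A\vartheta^t$ for some $A$ and $\vartheta<1$ that depend on the instance and the run.*

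Consider GW with squared distortion and conditionally negative definite costs, such as Euclidean distances or their squares. Its loss is concave on $B$, so $h=\ell\circ\mathrm P_B$ is a concave quadratic on the whole space and defines the same problem. Applying Theorems 2 and 3 from the first epoch that satisfies (5) gives a guarantee without any tuning.

**Corollary 1.** *For this choice of $h$, sequential ATOS with $\tau_t=t+1$ converges to a stationary coupling for every $\rho>0$ and every $y_0$. The convergence is linear in the number of gradients.*

## 5 SHARPNESS OF THE GUARANTEES

Near a solution, the splitting rotates certain error components by a small angle $\theta\gtrsim1/\chi$ per iteration and damps them at a rate of order $\theta^2$. With fresh gradients, negative curvature amplifies them at a rate of order $\rho L$. Holding a gradient for many rotations reduces this amplification by a factor of order $\tau\theta$. This suggests the conditions $\rho L\lesssim\theta^2$ and $\rho L\lesssim\tau\theta^3$ that appear in (4). The next theorem shows that they cannot be avoided.

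**Theorem 4.** *There are universal $C,n_0$ with the following property. Let $m=n\ge n_0$, and suppose that one of the following holds:*

*(a) $\rho L\tau\ge2$;*

*(b) $\tau\le n^{7/2}/C$ and $\rho L\ge C(\tau^{-1}+n^{-3/2})\sinh(C\tau/n^3)$.*

*Then some instance of (1) with an $L$-smooth loss has a nonempty open set of initial points from which sequential ATOS with $\tau_t\equiv\tau$ satisfies $\limsup_t\mathcal S(X_t)>0$. In case (b), the loss is concave and the marginal violation does not tend to zero.*

Let $\rho^\star(n,\tau)$ be the supremum of the stepsizes for which sequential ATOS has $\mathcal S(X_t)\to0$ on every $L$-smooth $n\times n$ instance and from every $y_0$.

**Corollary 2.** *For all sufficiently large $n$ and all $\tau\ge1$,*
$$L\rho^\star(n,\tau)\asymp\min\{\tau^{-1},\ n^{-3}+\tau n^{-9/2}\}.$$
*At $\rho=1/L$, the least $\tau$ that gives $\mathcal S(X_t)\to0$ on all concave $L$-smooth instances and from all $y_0$ is of order $n^3\log n$.*

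The gain in stepsize is also a gain in speed. For $\ell(\gamma)=\frac L2\|\gamma-\gamma^\star\|^2$ with $\gamma^\star$ the uniform plan, an epoch multiplies a small feasible error by exactly $1-\rho L\tau$ (see Appendix C). With a stepsize that is safe for the whole class, fresh gradients need $\Omega(n^3)$ iterations to halve this error. Reuse needs $O(n^{9/4})$ iterations and $O(1)$ gradients.

## 6 CONCLUDING REMARKS

On non-convex transport problems, the worst-case stepsize threshold of three-operator splitting is not monotone in the reuse length. A suitable amount of reuse lowers both the gradient count and the iteration count. For concave losses, sufficient sequential reuse makes every stepsize admissible.

These are worst-case statements, and we have not optimized the constants. The epoch lengths that enlarge the stepsize are far above those tested by Lindbäck et al. (2026). For their range of $\tau$, Theorem 1 says that reuse divides the gradient bound by $\tau$ at no cost in the order of the stepsize. Separability enters only through Lemma 2, whereas the affine structure of $g$ is used throughout. Removing the latter assumption remains open.

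## A A POTENTIAL FOR THE SPLITTING

The residual of the splitting is not a gradient field. We show that its Yosida regularization at scale $\sigma$ is one, up to a relative error $2\chi/\sigma$. The theorems then follow from suitable choices of $\sigma$.

### A.1 Geometric estimates

*Proof of Lemma 1.* Regard matrix entries as edges of a complete bipartite graph. Alternating signs on a cycle give a vector of $V$, so independent sets are forests.

Let $w$ be supported on a forest, and let $a\in\mathbb R^{m+n}$ list its row and column sums. Deleting an edge splits its tree in two, and the entry on that edge is a signed sum of the entries of $a$ on one side. Its absolute value is thus at most $\sqrt{m+n}\|a\|$. There are fewer than $m+n$ edges, so $\|w\|\le(m+n)\|a\|$. The marginal map vanishes on $V$ and has norm $\sqrt{m+n}$, which gives $\|a\|\le\sqrt{m+n}\|Qw\|$. ∎

The next proof uses an exchange argument familiar from proximity theorems (Hochbaum and Shanthikumar, 1990).

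**Lemma 2.** *Let $\psi$ be separable and convex. Suppose that $x,x'\in\operatorname{dom}\psi$ are its unique minimizers on $x+V$ and $x'+V$, respectively. Then $\|x'-x\|\le\chi\|Q(x'-x)\|$.*

*Proof.* Put $w=x'-x$ and $\mathcal K=\{w':Qw'=Qw,\ w'_i\in\mathbb R_+w_i\text{ for all }i\}$. Suppose that $\mathcal K$ has a nonzero recession direction $v$. Then $v\in V$, and after scaling, $v_i\in[0,1]w_i$ for all $i$. Convexity in each coordinate gives
$$\psi(x+v)+\psi(x'-v)\le\psi(x)+\psi(x'),$$
which contradicts uniqueness. So $\mathcal K$ is a polytope containing $w$. Its vertices have independent supports, and by (3) their norms are at most $\chi\|Qw\|$. ∎

### A.2 The regularized residual

Translate the problem so that $B=V$, and put $F=\rho f$, $H=\rho h$ and $\lambda=\rho L$. For a point $y$ and a *cost* $c\in\mathbb R^d$, define
$$x=\operatorname{prox}_F(y),\qquad r=R(y,c)=Qx+P(y-x+c).$$
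An iteration of (2) is $y\mapsto y-R(y,c)$ with $c=\nabla H(X_{t-\delta})$. We have
$$\langle R(y,c)-R(y',c),y-y'\rangle\ge\|R(y,c)-R(y',c)\|^2,\tag{6}$$
because the difference of the two sides is $\langle x-x',(y-x)-(y'-x')\rangle\ge0$. Hence the iteration with a fixed cost is nonexpansive, and $r'=R(y-r,c)$ satisfies
$$\|r'\|^2+\|r'-r\|^2\le\|r\|^2.\tag{7}$$

Set $s=\lceil30\chi\rceil\le31\chi$. For a scale $\sigma\ge s$, define
$$E(\xi)=F(\xi)+\langle c,P\xi\rangle+\frac1{2\sigma}\|P(\xi-y-c)\|^2-\langle y,Q\xi\rangle+\frac\sigma2\|Q\xi\|^2.$$
This function is $1$-strongly convex in the metric $\sigma^{-1}P+\sigma Q$. Let $\bar x$ and $\hat x$ be its minimizers over $\mathbb R^d$ and over $V$, with values $\Psi$ and $\Pi$. Our potential and regularized residual are
$$\Phi_\sigma(y,c)=2\Pi-\Psi,\qquad \bar r_\sigma(y,c)=\bar d+\bar e,$$
where $\bar d=\sigma^{-1}P(y+c-\bar x)$ and $\bar e=Q\bar x$. We drop the subscript when the scale is fixed.

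**Lemma 3.** *Let $w=y-(\sigma-1)\bar r$.*

*(a) $\bar x=\operatorname{prox}_F(w)$ and $\bar r=R(w,c)$.*

*(b) For $\theta\in[0,1]$, the vector $\bar r^\theta=\bar r(y-\theta r,c)$ satisfies $\langle r,\bar r^\theta\rangle\ge\|\bar r^\theta\|^2$. In particular, $\|\bar r\|\le\|r\|$.*

*(c) $\bar r$ is $(\sigma-1)^{-1}$-Lipschitz in $y$ and $1$-Lipschitz in $c$.*

*(d) If $j$ iterations with cost $c$ take $y$ to $y'$, then $\|\bar r(y',c)\|\le2\|\bar r\|$ and $\|y'-y\|\le(2\sigma+j)\|\bar r\|$.*

*(e) $\|\bar r_{\sigma'}(y,c)\|\le4\|\bar r_\sigma(y,c)\|$ whenever $\sigma'\ge\max\{s,\sigma/2\}$.*

*Proof.* (a) Optimality gives $\bar u:=\bar d-Pc+Qy-\sigma\bar e\in\partial F(\bar x)$. Direct substitution yields $\bar x+\bar u=w$ and $Q\bar x+P(\bar u+c)=\bar r$.

(b) Apply (6) to $y$ and $y-\theta r-(\sigma-1)\bar r^\theta$. Rearranging gives
$$(\sigma-1+\theta)\langle r-\bar r^\theta,\bar r^\theta\rangle\ge(1-\theta)\|r-\bar r^\theta\|^2\ge0.$$

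(c) By (a) and (6), increments satisfy $\langle\Delta\bar r-P\Delta c,\ \Delta y-(\sigma-1)\Delta\bar r\rangle\ge0$. Take $\Delta c=0$ and $\Delta y=0$ in turn.

(d) Let the same $j$ iterations take $w$ to $w'$. Nonexpansiveness and (7) give
$$\|y'-w'\|\le(\sigma-1)\|\bar r\|,\qquad\|R(w',c)\|\le\|\bar r\|,\qquad\|w'-w\|\le j\|\bar r\|.$$
The first claim follows from (b) at $w'$ and (c). The second follows from the triangle inequality.

(e) By (b) at $w$ and (c), both at scale $\sigma'$, we have $\|\bar r_{\sigma'}(y,c)\|\le\big(1+\frac{\sigma-1}{\sigma'-1}\big)\|\bar r_\sigma(y,c)\|$. ∎

**Lemma 4.** *The function $\Phi$ is continuously differentiable in $(y,c,\sigma)$, and*
$$\|\nabla_y\Phi-\bar r\|\le\frac{2\chi}\sigma\|\bar r\|,\qquad\|\nabla_c\Phi-x\|\le2\sigma\|\bar r\|,\qquad|\partial_\sigma\Phi|\le2\|\bar r\|^2.\tag{8}$$
*Furthermore,*
$$\|x-\hat x\|\le2\sigma\|\bar r\|,\qquad\Phi\ge F(\hat x)+\langle c,\hat x\rangle+\frac\sigma4\|\bar r\|^2,\tag{9}$$
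$$\rho\,\mathcal S(x)\le(4\lambda\sigma+2)\|\bar r\|+\|c-\nabla H(x)\|.\tag{10}$$
*If $r=0$, then $\Phi=F(x)+\langle c,x\rangle$.*

*Proof.* On each translate of $V$, the function $E$ differs by a constant from the separable function $F(\xi)+\langle Pc,\xi\rangle+\frac1{2\sigma}\|\xi-P(y+c)\|^2$. Lemma 2 therefore gives $\|\bar x-\hat x\|\le\chi\|\bar e\|$. Lemma 3(a) gives $\|x-\bar x\|\le(\sigma-1)\|\bar r\|$. Together they prove the first part of (9).

Put $v=P(\bar x-\hat x)$ and $\hat d=\bar d+v/\sigma$, so that $\|v\|\le\chi\|\bar e\|$ and $\|\hat d\|\le1.1\|\bar r\|$. The minimizers are unique and continuous in the parameters, so we may differentiate $E$ with the minimizer held fixed. This yields
$$\nabla_y\Phi=\bar r+2v/\sigma,\qquad\partial_\sigma\Phi=-\|\hat d\|^2+\tfrac12\big(\|\bar d\|^2-\|\bar e\|^2\big),$$
$$\nabla_c\Psi=\bar x+\bar d-\bar e,\qquad\nabla_c(\Pi-\Psi)=-(1-\sigma^{-1})v.\tag{11}$$
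These identities imply (8).

Next, $\Pi=F(\hat x)+\langle c,\hat x\rangle+\frac\sigma2\|\hat d\|^2$, and strong convexity gives $\Pi-\Psi\ge\frac\sigma2(\|\hat d-\bar d\|^2+\|\bar e\|^2)$. Adding the two proves the rest of (9). If $r=0$, then $\bar r=0$ and $\hat x=\bar x=x$, which gives the stated value of $\Phi$.

Finally, $\hat d-c\in\partial(F+\iota_V)(\hat x)$, so $\hat x=\operatorname{prox}_{(f+g)/L}(\hat x+(\hat d-c)/\lambda)$. By nonexpansiveness,
$$\rho\,\mathcal S(x)\le2\lambda\|x-\hat x\|+\|\hat d\|+\|c-\nabla H(x)\|,$$
which proves (10). ∎

### A.3 Refreshing the gradient

We need two bounds on the effect of a refresh. In the second, the coefficient of the cost change tends to zero as the scale grows. This is what permits arbitrary stepsizes in Theorem 2.

**Lemma 5.** *Let $J=\|c'-c\|$ and $\mathcal D=\Phi(y,c')-\Phi(y,c)-\langle c'-c,x\rangle$. With $r$ and $\bar r$ evaluated at $(y,c)$,*
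$$\mathcal D\le2\sigma(\|\bar r\|+J)J,\tag{12}$$
$$\mathcal D\le3\sigma\|r\|^2+4\chi^2J^2/\sigma.\tag{13}$$

*Proof.* For (12), integrate the second bound of (8) and use Lemma 3(c).

For (13), let a subscript $\theta\in[0,1]$ refer to the cost $c+\theta(c'-c)$. Define
$$Z_\theta=E_\theta(x)-\Psi_\theta=\sup_\xi\,[E_\theta(x)-E_\theta(\xi)].$$
Each expression in brackets is affine in $\theta$, so $Z_\theta$ is convex and nonnegative. Combined with strong convexity of $E_\theta$, this gives
$$\tfrac\sigma2\|Qx-\bar e_\theta\|^2\le Z_\theta\le Z_0+Z_1.$$
The vector $(1-\sigma^{-1})Pr+(\sigma-1)Qr$ is a subgradient of $E_0$ at $x$. Strong convexity therefore also gives $Z_0\le\frac\sigma2\|r\|^2$.

Now write $\Phi=E(x)-Z+2(\Pi-\Psi)$. Since $Qx=Qr$ and $P(y+c-x)=Pr$,
$$E_1(x)-E_0(x)\le\langle c'-c,x\rangle+\|r\|J+J^2/(2\sigma).$$
By (11), the increase in $2(\Pi-\Psi)$ is at most
$$2\chi J\Big(\|r\|+\sqrt{2(Z_0+Z_1)/\sigma}\Big)\le2\chi J\|r\|+Z_0+Z_1+2\chi^2J^2/\sigma.$$
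When we add the three contributions, $Z_1$ cancels. We are left with $\mathcal D\le\sigma\|r\|^2+3\chi J\|r\|+\frac52\chi^2J^2/\sigma$, and Young's inequality gives (13). ∎

### A.4 Descent along the iterations

**Proposition 1.** *There is a universal $C_0\ge4$ with the following property. Let $c_0,c_1,\dots$ be arbitrary costs, and let $y_{k+1}=y_k-r_k$ with $r_k=R(y_k,c_k)$. Put $\bar r_k=\bar r_\sigma(y_k,c_k)$ and $j_k=\|c_{k+1}-c_k\|$. For all $\sigma\ge s$ and $K\ge1$,*
$$\begin{aligned}\sum_{k<K}\big[\Phi_\sigma(y_{k+1},c_k)-\Phi_\sigma(y_k,c_k)\big]\le{}&-\sum_{k<K}\Big(\frac18\|\bar r_k\|^2+\frac{\chi^2}{\sigma^2}\|r_k\|^2\Big)\\&+\frac{C_0\chi^4}{\sigma^2}\Big(\|r_0\|^2+\sum_{k<K}(\|r_k\|+j_k)j_k\Big).\end{aligned}$$

*Proof.* Consider a single step. By (8) and Lemma 3(b),
$$\Phi(y-r,c)-\Phi(y,c)\le\int_0^1\Big(-\|\bar r^\theta\|^2+\frac{2\chi}\sigma\|\bar r^\theta\|\|r\|\Big)d\theta\le-\frac12\int_0^1\|\bar r^\theta\|^2d\theta+\frac{2\chi^2}{\sigma^2}\|r\|^2.$$
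Lemma 3(c) gives $\|\bar r^\theta\|^2\ge\frac12\|\bar r\|^2-\|r\|^2/(\sigma-1)^2$. Hence
$$\Phi(y-r,c)-\Phi(y,c)\le-\frac14\|\bar r\|^2+\frac{3\chi^2}{\sigma^2}\|r\|^2.\tag{14}$$

It remains to control the last term. Let $\beta_k=\|R(y_{k+1},c_k)-r_k\|$, so that $\|r_{k+1}-r_k\|\le\beta_k+j_k$. By (7), $\|r_{k+1}\|^2\le\|r_k\|^2-\beta_k^2+2\|r_k\|j_k+j_k^2$, and thus
$$\sum_{k<K}\beta_k^2\le\|r_0\|^2+2\sum_{k<K}(\|r_k\|+j_k)j_k.\tag{15}$$
Compare the $s$ steps from $y_k$ with $s$ steps at the fixed cost $c_k$. Nonexpansiveness and Lemma 3(d) give
$$\|y_k-y_{k+s}\|\le3\sigma\|\bar r_k\|+s\sum_{i=k}^{k+s-1}j_i.$$
The vector $(y_k-y_{k+s})/s$ is the mean of $r_k,\dots,r_{k+s-1}$, so
$$\|r_{k+s}\|\le\frac{3\sigma}s\|\bar r_k\|+\sum_{i=k}^{k+s-1}(\beta_i+2j_i).$$
For $k<s$ we use $\|r_k\|\le\|r_0\|+\sum_{i<k}j_i$. Squaring, applying Cauchy–Schwarz and summing, we obtain
$$\sum_{k<K}\|r_k\|^2\le\frac{18\sigma^2}{s^2}\sum_{k<K}\|\bar r_k\|^2+Cs^2\Big(\|r_0\|^2+\sum_{k<K}(\beta_k^2+j_k^2)\Big).$$
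Multiply this by $4\chi^2/\sigma^2$ and add it to the sum of (14). Since $72\chi^2/s^2\le1/8$, the claim follows from (15). ∎

## B CONVERGENCE GUARANTEES

Let $G_t=\nabla H(X_{t-\delta})$ be the cost of epoch $t$, and set
$$J_t=\|G_{t+1}-G_t\|,\quad D_t=\|X_{t+1}-X_t\|,\quad b_t=\|R(Y_t,G_t)\|,\quad b'_t=\|R(Y_{t+1},G_t)\|.$$
Note that $D_{-1}=0$ and $\|G_t-\nabla H(X_t)\|\le\lambda D_{t-1}$. For a scale $\sigma$ to be chosen, define
$$\mathcal V_t=H(X_t)-\langle G_t,X_t\rangle+\Phi_\sigma(Y_t,G_t).$$
Its increments split into three parts:
$$\begin{aligned}\mathcal V_{t+1}-\mathcal V_t={}&\big[H(X_{t+1})-H(X_t)-\langle G_t,X_{t+1}-X_t\rangle\big]\\&+\big[\Phi(Y_{t+1},G_{t+1})-\Phi(Y_{t+1},G_t)-\langle G_{t+1}-G_t,X_{t+1}\rangle\big]\\&+\big[\Phi(Y_{t+1},G_t)-\Phi(Y_t,G_t)\big].\end{aligned}\tag{16}$$

If $x_0\in V$, then $R(y_0,G_0)\in V$, so the cost $c=G_0-R(y_0,G_0)$ has zero residual at $y_0$. Apply (13) with $c'=G_0$ and use the last statement of Lemma 4. Together with the definition of $\Delta_0$, this gives
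$$\mathcal V_0\le\rho\varphi(x_0)+4\chi^2b_0^2/\sigma,\qquad\rho\Delta_0=\rho(\varphi(x_0)-\varphi^\star)+b_0^2/\lambda.\tag{17}$$

### B.1 The non-convex case

*Proof of Theorem 1.* Take $\sigma=31\chi^{3/2}$. The constants $C$ below do not depend on $\eta$, which we take sufficiently small.

**Displacement over an epoch.** Define
$$\mu_t^2=\|\bar r(Y_t,G_t)\|^2+b_t^2/\chi,\qquad\mu_t'^2=\|\bar r(Y_{t+1},G_t)\|^2+b_t'^2/\chi,\qquad\mu_{-1}=0.$$
By (7) and Lemma 3(d),
$$D_t\le\Lambda\mu_t,\qquad J_t\le\lambda\Lambda\mu_{t-\delta},\qquad\text{where }\Lambda=\min\{2\sigma+\tau,\ \tau\sqrt\chi\}.$$
The bound $2\sigma+\tau$ expresses the cancellation within a long epoch.

Condition (4) implies
$$\lambda\sigma\le62\eta,\qquad\lambda\Lambda\le125\eta,\qquad\lambda\Lambda(\sigma+\Lambda)\le C\eta\tau.\tag{18}$$
The first two hold because the minimum in (4) is at most $2\chi^{-3/2}$. For the third, if $\tau\ge\sigma$, then $\sigma+\Lambda\le4\tau$. If $\tau<\sigma$, then $\sigma+\Lambda\le4\sigma$ and $(\tau+\chi)\Lambda\le3\sigma\tau+\chi^{3/2}\tau\le4\sigma\tau$. In that case the left side is at most $16\eta\tau\sigma^2/\chi^3$.

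**Summing over epochs.** Fix $0\le t_0<T$, and put
$$M=\sum_{t=t_0-1}^T\mu_t^2,\qquad\nu_t^2=\mu_t^2+\mu_{t-1}^2.$$
Unlabeled sums run over $t_0\le t<T$. We have $\sum J_t^2\le\lambda^2\Lambda^2M$, and Lemma 3(c) gives $\mu_{t+1}\le\mu'_t+\sqrt2J_t$. Thus $M\le\nu_{t_0}^2+2\sum\mu_t'^2+4\lambda^2\Lambda^2M$, and by (18),
$$\sum\mu_t'^2\ge M/4-\nu_{t_0}^2/2.\tag{19}$$

We bound the three brackets of (16) in turn.

- The first is at most $\frac\lambda2D_t^2+\lambda D_{t-1}D_t$. Its sum is at most $C\lambda\Lambda^2M$.
- The second is at most $2\sigma(2\mu_t+J_t)J_t$, by (12) and Lemma 3(d). Its sum is at most $C\lambda\Lambda\sigma M$.
- For the third, apply Proposition 1 to the run from $Y_{t_0}$ to $Y_T$. Within epoch $t$ we have $b'_t\le\|r_k\|\le b_t$ and $\|\bar r_k\|\ge\frac12\|\bar r(Y_{t+1},G_t)\|$. The cost changes only between epochs. So the sum is at most
$$-\frac\tau{961}\sum\mu_t'^2+C\chi b_{t_0}^2+C\chi\sum(b_t+J_t)J_t.$$
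Since $\chi b_t\le\sigma\mu_t$, the last term is at most $C\lambda\Lambda\sigma M$.

By (18), the error terms involving $M$ total at most $C\eta\tau M$. With (19) and a small enough $\eta$, we obtain
$$\mathcal V_T-\mathcal V_{t_0}\le-\frac\tau{4000}M+C\big(\tau\nu_{t_0}^2+\chi b_{t_0}^2\big).\tag{20}$$

**Bounding the potential below.** Let $\hat x$ and $\bar r$ belong to $(Y_T,G_T)$. By (9) and smoothness,
$$\mathcal V_T\ge\rho\varphi(\hat x)+\Big(\frac\sigma4-2\lambda\sigma^2\Big)\|\bar r\|^2-2\lambda\sigma D_{T-1}\|\bar r\|\ge\rho\varphi^\star-C\eta\tau M.$$
Take $t_0=0$ and use $\nu_0^2\le2b_0^2$. Letting $T\to\infty$ in (20) gives
$$\frac\tau{8000}\sum_{t\ge0}\mu_t^2\le\mathcal V_0-\rho\varphi^\star+C(\tau+\chi)b_0^2<\infty.$$
If $x_0\in V$, the right side is at most $C\rho\Delta_0$, by (17) and $\lambda(\tau+\chi)\le1$. Finally, (10) and (18) give $\rho\,\mathcal S(X_t)\le3\mu_t+\mu_{t-1}$, which proves both claims. ∎

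### B.2 The concave case

*Proof of Theorem 2.* We start each epoch at a large scale, where a refresh is cheap. We then reduce the scale until the potential controls the actual residual.

**Halving the scale.** For $\varsigma\ge s$, let
$$U_\varsigma(y,c)=\Phi_\varsigma(y,c)+C_0\chi^4\varsigma^{-2}\|R(y,c)\|^2.$$
Suppose that $K$ iterations with a fixed cost $c$ take $y$ to $y'$. Proposition 1, (7) and Lemma 3(d) give
$$\Phi_\varsigma(y',c)+\frac K{32}\|\bar r_\varsigma(y',c)\|^2+\frac{K\chi^2}{\varsigma^2}\|R(y',c)\|^2\le U_\varsigma(y,c).\tag{21}$$
For $\varsigma\ge2s$, (8) and Lemma 3(e) give $\Phi_{\varsigma/2}\le\Phi_\varsigma+16\varsigma\|\bar r_\varsigma\|^2$. Consequently,
$$U_{\varsigma/2}(y',c)\le U_\varsigma(y,c)\qquad\text{if }K\ge512\varsigma+4C_0\chi^2.\tag{22}$$

**One epoch.** Let $N$ be the least integer for which $\sigma=2^Ns$ satisfies
$$\sigma\ge4(4+2C_0)\chi^2(1+\lambda).\tag{23}$$
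Then $N\ge1$, $\sigma\le C\chi^2(1+\lambda)$ and $N\le C(\lambda+\log2\chi)$. By (22), passing from scale $\sigma$ to scale $s$ takes at most $1024\sigma+N(4C_0\chi^2+1)$ iterations. This is at most $\tau_t/2$ when $C_\star$ is large enough. Apply (21) at scale $s$ to the rest of the epoch:
$$\Phi_s(Y_{t+1},G_t)+\frac{\tau_t}{1922}b_t'^2\le U_\sigma(Y_t,G_t).$$
By (8) and Lemma 3(b), returning to scale $\sigma$ costs at most $2\sigma b_t'^2$.

**The refresh.** Put $\mathcal W_t=\mathcal V_t+C_0\chi^4\sigma^{-2}b_t^2$. Since $-H$ is convex and $\lambda$-smooth and $G_t=\nabla H(X_t)$, the first bracket of (16) is at most $-J_t^2/(2\lambda)$. By (13), the second is at most $3\sigma b_t'^2+4\chi^2J_t^2/\sigma$. Moreover, $b_{t+1}\le b'_t+J_t$ gives
$$C_0\chi^4\sigma^{-2}b_{t+1}^2\le\sigma b_t'^2+2C_0\chi^2J_t^2/\sigma.$$
Combining these estimates with (23), and enlarging $C_\star$ if needed, we find
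$$\mathcal W_{t+1}-\mathcal W_t\le-\Big(\frac{\tau_t}{1922}-6\sigma\Big)b_t'^2-\frac{J_t^2}{4\lambda}\le-\frac{\tau_t}{4000}b_t'^2-\frac{J_t^2}{4\lambda}.\tag{24}$$

Concavity and (9) give $\mathcal W_t\ge\rho\varphi^\star$. Next, apply (10) at $(Y_{t+1},G_t)$ and scale $s$ to get $\rho\,\mathcal S(X_{t+1})\le(4\lambda s+2)b'_t+J_t$. Summing (24) and using $\tau\ge\lambda\chi^2$,
$$\rho^2\sum_{t\ge1}\mathcal S(X_t)^2\le C(\lambda+1/\tau)(\mathcal W_0-\rho\varphi^\star).$$
If $x_0\in V$, then (17) and (23) give $\mathcal W_0-\rho\varphi^\star\le\rho\Delta_0$. ∎

### B.3 Quadratic losses

*Proof of Theorem 3.* We follow the error-bound approach of Luo and Tseng (1992). In this proof, the constants $A_i$ and those hidden in $O(\cdot)$ may depend on the instance and the run.

Keep $\nu_t$ from Appendix B.1 in the setting of Theorem 1, and put $\nu_t=b_t$ in the setting of Theorem 2. In both cases $\sum\nu_t^2<\infty$ and $b_t+\|G_t-\nabla H(X_t)\|=O(\nu_t)$. By (20) or (24), there are $A_1,A_2>0$ such that
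$$\sum_{t=t_0}^T\nu_t^2\le A_1(\mathcal V_{t_0}-\mathcal V_T)+A_2\nu_{t_0}^2\qquad\text{for all }t_0<T.\tag{25}$$

The map $\mathcal R(y)=R(y,\nabla H(\operatorname{prox}_Fy))$ is piecewise affine. By Robinson (1981), such a map has a constant $A_3$ with the following property: whenever $\|\mathcal R(y)\|$ is sufficiently small, a zero of $\mathcal R$ lies within $A_3\|\mathcal R(y)\|$ of $y$. So for large $t$ there is a zero $y^\circ$ with $\|Y_t-y^\circ\|=O(\nu_t)$. The point $x^\circ=\operatorname{prox}_Fy^\circ$ is stationary.

On the segment from $(y^\circ,\nabla H(x^\circ))$ to $(Y_t,G_t)$, Lemma 3(c) and (8) give $\nabla_y\Phi=O(\nu_t)$ and $\nabla_c\Phi=x^\circ+O(\nu_t)$. Using the last statement of Lemma 4, we get $\Phi(Y_t,G_t)=\langle G_t,x^\circ\rangle+O(\nu_t^2)$. Hence
$$\mathcal V_t=H(x^\circ)+O(\nu_t^2).$$

A quadratic has finitely many stationary values on a polyhedron. Indeed, if $x,x'$ are stationary and lie in the relative interior of the same face, then both gradients are orthogonal to $x'-x$, so $H(x)=H(x')$.

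By (25) with $T=t_0+1$, the values $H(x^\circ)$ are therefore eventually nonincreasing in $t$, and so eventually constant. Letting $T\to\infty$ in (25) now gives $\sum_{t\ge t_0}\nu_t^2\le A_4\nu_{t_0}^2$ for all large $t_0$. These tails must then decay geometrically.

The path of $y_k$ during epoch $t$ has length at most $\tau_tb_t$, which also decays geometrically. Thus $(y_k)$ converges, linearly in $t$, to a zero of $\mathcal R$. ∎

## C COUNTEREXAMPLES

*Proof of Theorem 4(a).* Let $\gamma^\star$ be the uniform plan and let $\ell(\gamma)=\frac a2\|\gamma-\gamma^\star\|^2$. Clipping is inactive near $\gamma^\star$. So $j\ge1$ iterations of an epoch take $w=y-\gamma^\star$ to $(1-\rho aj)Pw$. For $a=2/(\rho\tau)\le L$, each epoch maps $w$ to $-Pw$. Every small $w$ with $Pw\ne0$ therefore leads to a two-cycle of non-stationary points. ∎

For part (b), define
$$\theta_k=\arcsin\Big(\frac2{\sqrt n}\sin\frac\pi{2k}\Big).$$

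**Lemma 6.** *For large $n$ and $1\le\tau\le n^{7/2}/C$, some integer $k\in[n/5,n]$ satisfies $\sin(\tau\theta_k)\ge\frac13\min\{1,\tau\theta_k\}$.*

*Proof.* Uniformly for real $k\in[n/5,n]$, we have $\theta_k\sim\pi/(k\sqrt n)$. The first two derivatives in $k$ have absolute values of order $n^{-5/2}$ and $n^{-7/2}$.

Van der Corput's estimate (Graham and Kolesnik, 1991, Theorem 2.2) says that if $|\psi''|\asymp\alpha$ on an interval of length $N\ge1$, then the sum of $e^{i\psi(k)}$ over its integers is $O(N\alpha^{1/2}+\alpha^{-1/2})$. Hence, for suitable constants and $C_1n^{3/2}\le\tau\le n^{7/2}/C$, the averages of $e^{i\tau\theta_k}$ and $e^{2i\tau\theta_k}$ have modulus at most $1/20$. With $S_k=\sin(\tau\theta_k)$, the average of $(1+S_k)(\frac13-S_k)$ is then at most $\frac13+\frac1{30}-\frac12+\frac1{40}<0$. So some $S_k$ exceeds $1/3$.

Now let $\tau<C_1n^{3/2}$. If $\tau\theta_n\le2$, take $k=n$. Otherwise, as $k$ decreases from $n$ to $n/5$, the phase $\tau\theta_k$ increases by more than $2\pi$ in steps of size $O(1/n)$. Again some $S_k$ exceeds $1/3$. ∎

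*Proof of Theorem 4(b).* Take $k$ from Lemma 6 and put $\theta=\theta_k\asymp n^{-3/2}$.

**The instance.** Let $I=\{(i,i):i\le n\}\cup\{(i+1,i):i<k\}$. As a bipartite graph, this is a path with $2k-1$ edges together with isolated edges. Let $\gamma^\star$ be the uniform distribution on $I$, and let $p,q$ be its marginals. Write $P_I$ and $P_{I^c}$ for the coordinate projections.

Number the path edges $e=1,\dots,2k-1$. Let $v$ be the unit vector supported on them with $v_e\propto(-1)^e\sin(\pi e/k)$. Its entries sum to zero, because $v_{2k-e}=-v_e$. Hence $Qv=(v1_n1_n^\top+1_n1_n^\top v)/n$. On the path this equals $(2v_e+v_{e-1}+v_{e+1})/n$, and on the isolated edges it vanishes. Therefore
$$P_IQv=(\sin^2\theta)\,v.$$

For a small $b>0$, let $\psi'$ be clipping to $[-b,b]$, and define
$$\ell(\gamma)=\langle1_{I^c},\gamma\rangle-L\psi\big(\langle v,\gamma-\gamma^\star\rangle\big).$$
This loss is concave and $L$-smooth, and $y^\star=\gamma^\star-\rho1_{I^c}$ is a fixed point of (2). For $w=y-y^\star$ in a ball whose radius does not depend on $b$, we have $x=\gamma^\star+P_Iw$. There an iteration in epoch $t$ reads
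$$w\mapsto(PP_I+QP_{I^c})w+\lambda\psi'\big(\langle v,Y_t-y^\star\rangle\big)Pv.$$

**Reduction to a plane.** We use the principal-angle description of Douglas–Rachford splitting (Bauschke et al., 2014). The vector $v'=(Pv-(\cos^2\theta)v)/(\sin\theta\cos\theta)$ has unit norm and is supported on $I^c$. The plane spanned by $v$ and $v'$ is invariant under $P$ and $P_I$, and so is its orthogonal complement. On the complement the iteration is linear and nonexpansive.

On the plane, use the coordinate $\zeta=\langle v,w\rangle+i\langle v',w\rangle$, with value $\zeta_t$ at the start of epoch $t$. The iteration becomes
$$\zeta\mapsto\omega\big(\zeta+\lambda\psi'(\operatorname{Re}\zeta_t)\big),\qquad\omega=e^{i\theta}\cos\theta.$$
Thus $|\zeta|\le|\zeta_0|+\lambda b/(1-\cos\theta)$ at all times. If $b$ and the initial error are small, the run never leaves the ball.

Put $\varrho=\cos^\tau\theta$, and note that $\sum_{j=1}^\tau\omega^j=i(1-\omega^\tau)\cot\theta$. Write $\psi'(\operatorname{Re}\zeta_t)=\kappa\operatorname{Re}\zeta_t$, where $\kappa\in(0,1]$ and $\kappa=1$ near the origin. The epoch then acts on $\zeta_t\in\mathbb R^2$ by
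$$A_\kappa=\begin{pmatrix}\varrho\cos\tau\theta+\kappa\lambda\varrho\cot\theta\sin\tau\theta&-\varrho\sin\tau\theta\\ \varrho\sin\tau\theta+\kappa\lambda\cot\theta\,(1-\varrho\cos\tau\theta)&\varrho\cos\tau\theta\end{pmatrix}.$$
With $\beta=\lambda\varrho\cot\theta\sin\tau\theta>0$, we have
$$\det A_\kappa=\varrho^2+\kappa\beta,\qquad\operatorname{tr}A_\kappa=2\varrho\cos\tau\theta+\kappa\beta.$$

**Non-convergence.** The inequality $\det A_1>1$ is equivalent to $\lambda>(\varrho^{-1}-\varrho)\tan\theta/\sin\tau\theta$. For small $\theta$ we have $\tan\theta\le2\theta$ and $\log\sec\theta\le\theta^2$. By Lemma 6, the right side is then at most $12(\theta+1/\tau)\sinh(\tau\theta^2)$. So condition (b) ensures $\det A_1>1$.

The characteristic polynomial of $A_1$ takes the positive values $|1-\omega^\tau|^2$ at $1$ and $|1+\omega^\tau|^2+2\beta$ at $-1$. Together with $\det A_1>1$, this places both eigenvalues outside the closed unit disk. Every $A_\kappa$ is invertible, so an orbit with $\zeta_0\ne0$ never reaches the origin. Since the origin is repelling, $\zeta_t\not\to0$.

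The first row of $A_\kappa$ shows that $\operatorname{Re}\zeta_t\to0$ would force $\operatorname{Im}\zeta_t\to0$. Therefore
$$\mathcal S(X_t)/L\ge\operatorname{dist}(X_t,B)\ge|\operatorname{Re}\zeta_t|\sin\theta\not\to0.$$
This holds for all $y_0$ near $y^\star$ with $\zeta_0\ne0$, which is a nonempty open set. ∎

*Proof of Corollary 2.* Theorems 1 and 2 with Lemma 1 give the sufficient conditions.

Theorem 4(a) gives $L\rho^\star\le2/\tau$. For $\tau\le n^3$, the threshold in Theorem 4(b) is $O(n^{-3}+\tau n^{-9/2})$. For $\tau>n^3$, the claimed minimum equals $1/\tau$. This proves the first statement.

For the second, the threshold in (b) is below $1$ for every $\tau\le(n^3\log n)/C'$, provided that $C'$ and $n$ are large enough. Each such $\tau$ therefore fails at $\rho=1/L$ on some concave instance. ∎

**The instability also occurs in fused GW.** Between two $n$-point spaces whose nonzero distances all equal one, the GW loss is $\|\gamma1_n\|^2+\|\gamma^\top1_n\|^2-2\|\gamma\|^2$. The first two terms have gradients in $V^\perp$, so they do not affect (2). Weight this loss by $L/4$ and add the linear cost $1_{I^c}+L\gamma^\star$. Near $y^\star$, the epoch map on the plane above is again $A_1$. This fixed point is therefore unstable under condition (b).
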